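# Limits of Perimeter-Constrained Shapes in the Steklov–Poincaré Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits, in the geodesic distance of the Steklov–Poincaré metric, of planar multi-shapes subject to volume and perimeter constraints. For bounded perimeter, this distance is bi-Hölder equivalent to the minimal area of a homotopy between the boundary curves, with optimal moduli in both directions. The limits form a compact space, which we identify with non-crossing rectifiable loops modulo tree-like equivalence. Thus the metric forgets thin fingers but remembers the routes of thin bridges. As an application, we show that the assumptions behind the stochastic augmented Lagrangian method of Geiersbach, Suchan and Welker cannot all hold for its model problem.

**AMS subject classifications.** 49Q10, 58B20, 58D10

## 1 Introduction

This paper concerns the constraints of multi-shape optimization problems of the form

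$$
\min_{u=(u_1,\dots,u_N)} j(u)\quad\text{s.t.}\quad \operatorname{vol}(D_i(u))\ge \mathcal V_i,\quad \operatorname{peri}(u_i)\le \mathcal P_i,\quad i=1,\dots,N. \tag{P}
$$

The $u_i$ are smooth plane curves bounding disjoint discs $D_i(u)$, and $\mathcal V_i,\mathcal P_i>0$. Geiersbach, Suchan and Welker [14] treat such a problem with a stochastic augmented Lagrangian method, using the Steklov–Poincaré metric of [21]. Their analysis concerns limit points in the geodesic distance $d$. However, iterates that satisfy the constraints asymptotically can still grow thin fingers, pinch, or collide. We ask whether such sequences have limit points for $d$ at all, and what kind of objects these are.

The answer rests on a comparison of $d$ with the least area $A$ swept by homotopies between the curves:

$$
c\,d(u,v)^2\le A(u,v)\le C\,\big(\operatorname{peri}(u)+\operatorname{peri}(v)\big)\,\omega(d(u,v)),\qquad \omega(\delta):=\delta\sqrt{\log(e+1/\delta)}. \tag{1}
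$$

Both moduli are optimal, including the logarithm. The homotopies may self-intersect, and the paths defining $d$ are subject to no perimeter bound. It follows that limit points always exist in the metric completion. They are non-crossing rectifiable loops, taken modulo the tree-like equivalence of Hambly and Lyons [15]. A limit is determined neither by the $L^1$ limit of the domains nor by the Hausdorff limit of the curves.

Completions are known for Sobolev metrics defined along the curve. Mennucci, Yezzi and Sundaramoorthi [18] obtain rectifiable curves for order one, and Bruveris [5] obtains Sobolev immersions for orders at least two. The Steklov–Poincaré metric has order $1/2$ and is induced by the $H^1$ norm of ambient vector fields. We know of no earlier description of its limit points. For diffeomorphism groups, the $H^1$ distance is non-degenerate [19], and diameters are studied in [3]. A one-sided bound for the swept area under a curvature-weighted metric appears in [20]. Homotopy area was introduced as a measure of similarity by Chambers and Wang [6]. The $L^1$ relaxation of the perimeter of simply connected sets involves Steiner trees [9]; the relaxation found here is different, because a bridge cannot change its route.

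Several techniques are borrowed. Logarithmic cut-offs are used as in [2], and shrinking of supports as in [3]. The estimate along trajectories is in the spirit of Crippa and De Lellis [8]. The projection to a grid from averaged centers is that of Federer and Fleming [11].

Section 2 proves (1) and identifies the limits. Section 3 applies the results to the problem of [14] and shows that (1) is sharp. Section 4 records what remains open.

## 2 Geodesic Distance and Limit Shapes

After fixing notation in Section 2.1, we prove the two halves of (1) in Sections 2.2 and 2.3. The limits are described in Section 2.4.

### 2.1 Background and Notation

Let $D\subset(0,1)^2$ be open, convex and nonempty. We write $|X|$ for area and $\|\cdot\|$ for the $L^2$ norm. Let $M_N$ be the manifold of $N$-tuples of smooth, positively oriented, simple closed curves in $D$ that bound pairwise disjoint closed discs. Set $\operatorname{peri}(u)=\sum_i\operatorname{peri}(u_i)$. For a normal velocity $\alpha$ along $u$, the Steklov–Poincaré metric is

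$$
G_u(\alpha,\alpha)=\min\{a_u(V,V): V\in H^1_0(D,\mathbb R^2),\ V\cdot n=\alpha\text{ on }u_1\cup\dots\cup u_N\}.
$$

This agrees with the definition in [13, 21]. Indeed, the solution of $a_u(V,W)=\int_u f\,W\cdot n\,ds$ for all $W$ is the minimizer for its own normal trace $\alpha$, and its energy is $\int_u f\alpha\,ds$.

**Assumption 1.** The symmetric forms $a_u$ satisfy $c_a\|\nabla V\|^2\le a_u(V,V)\le C_a\|\nabla V\|^2$ with positive constants independent of $u$, and smooth paths have measurable speed.

Constants $c,C>0$ depend only on $c_a,C_a$. Different forms give comparable distances, so in this section we may take $a_u(V,V)=\|\nabla V\|^2$. Besides the geodesic distance $d$ of $G$, we consider the distance of the product metric on $(M_1)^N$, namely $d_\times(u,v)^2=\sum_i d(u_i,v_i)^2$.

An *isotopy* is a smooth family $(\varphi_t)_{t\in[0,1]}$ of diffeomorphisms, supported in a compact subset of $D$, with $\varphi_0=\mathrm{id}$. Its length is $\int_0^1\|\nabla V_t\|\,dt$, where $\partial_t\varphi_t=V_t\circ\varphi_t$. Let $\nu(\varphi)$ be the infimum of the lengths of isotopies ending at $\varphi$. Then $\nu(\varphi\psi)\le\nu(\varphi)+\nu(\psi)$ and $\nu(\varphi^{-1})=\nu(\varphi)$.

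**Lemma 2.1.** *We have $d(u,v)=\inf\{\nu(\varphi):\varphi(u)=v\}$.*

*Proof.* The inequality $\le$ is clear. Conversely, a smooth path $u(t)$ is the image of $u(0)$ under an isotopy $\zeta_t$, with velocity $Z_t$. Let $T\subset H_0^1$ consist of the fields with zero normal trace on $u(0)$. The speed of the path is the distance from $Z_t$ to $(\zeta_t)_*T$. It is continuous in $t$, since push-forward by a diffeomorphism $C^2$-close to the identity changes norms by a factor close to one.

Smooth compactly supported fields are dense in $T$. To see this, approximate in $H_0^1$ and remove the normal trace with a bounded extension operator $H^{1/2}\to H_0^1$ that maps smooth functions into $C_c^\infty$. Hence, near each time, some smooth $W\in T$ makes $\|\nabla(Z_t-(\zeta_t)_*W)\|$ exceed the speed by less than $\varepsilon$. A partition of unity in $t$ gives an isotopy that induces the same path and is longer by at most $\varepsilon$. ∎

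A *loop* is a Lipschitz map $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$, and $L(\gamma)$ is its length. Homotopies of loops are free homotopies.

**Definition 2.1.** The *homotopy area* $A(\gamma,\beta)$ is the infimum of $\int|\det DH|$ over Lipschitz homotopies $H$ from $\gamma$ to $\beta$. For tuples, $A(\gamma,\beta)=\sum_iA(\gamma_i,\beta_i)$.

This is a pseudometric, invariant under orientation-preserving reparametrization. The linear homotopy gives

$$
A(\gamma,\beta)\le\|\gamma-\beta\|_\infty\,(L(\gamma)+L(\beta)). \tag{2}
$$

Every homotopy covers the points where the winding numbers differ, and a simple curve contracts through its interior. Therefore

$$
|\{\operatorname{wind}_\gamma\ne\operatorname{wind}_\beta\}|\le A(\gamma,\beta),\qquad A(u_i,v_i)\le|D_i(u)|+|D_i(v)|. \tag{3}
$$

**Definition 2.2.** A path is *tree-like* if it is the continuous image of a closed path in an $\mathbb R$-tree. Two loops are *tree-like equivalent*, written $\gamma\sim\beta$, if the concatenation $\gamma\,\sigma\,\beta^{-1}\sigma^{-1}$ is tree-like for some rectifiable path $\sigma$. For tuples, $\sim$ is understood componentwise.

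We will also use the following construction. Let $X\subset D$ be compact, and let $B\subset D$ be a smooth closed topological disc containing the convex hull of $X$ in its interior. Choose finitely many disjoint closed round discs in $\operatorname{int}B\setminus X$, called *holes*, and remove their interiors from $B$. By Vitali's covering theorem, the remaining surface $S$ can have area arbitrarily close to $|X|$. We arrange that some hole lies outside the convex hull of $X$. Replacing each hole by several smaller ones, we also arrange that a loop in $X$ winding around one hole winds around at least two.

We call $S$ a *perforated neighborhood* of $X$. If a simple closed curve encloses a hole and is homotopic in $S$ to a loop in $X$, then it is *essential*: it is homotopic neither to a point nor to a boundary component.

### 2.2 Upper Bound on the Distance

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Points have zero $H^1$ capacity in the plane. So for every $R>0$ there are cut-offs $\eta\in C_c^\infty(B_R)$, equal to $1$ near $0$, with arbitrarily small $H^1$ norm. A *cross* is a union of four axis-parallel segments leaving a common point in different directions.

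**Lemma 2.2.**

(i) *If an isotopy is supported in $B_r(z)$ and $B_{3r}(z)\subset D$, then $\nu(\varphi_1)\le Cr$.*

(ii) *For each cross $T\subset D$ and $\varepsilon>0$, there is a neighborhood of $T$ such that every isotopy supported in it satisfies $\nu(\varphi_1)<\varepsilon$.*

*Proof.* (i) Let $z=0$, and let $\rho(t)$ decrease from $r$ to $\kappa r$. The field $(\dot\rho/\rho)\,\theta(|x|/\rho)\,x$ has norm $C|\dot\rho|$. Its flow has length at most $Cr$ and ends with a map that acts on $B_r$ as $x\mapsto\kappa x$. Conjugation by this map multiplies the length of $(\varphi_t)$ by $\kappa$. Now let $\kappa\to0$.

(ii) Let $T$ be centered at $0$, and let $R$ be small. For an arm $[0,\ell e]$ with $|e|=1$, move a point $y(t)$ along the arm from $\ell e$ to $2Re$, and use the field $\eta(x-y(t))\dot y(t)$ with $\eta\in C_c^\infty(B_R)$. Its flow fixes the other arms, preserves the line $\mathbb Re$, and has $y(t)$ as a trajectory. It therefore maps the arm onto $[0,2Re]$. Its length is at most $\ell\|\nabla\eta\|$, which is as small as we wish.

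Treating all four arms gives $\psi$ with $\psi(T)\subset B_{3R}$ and $\nu(\psi)\le R$. If $(\varphi_t)$ is supported in $\psi^{-1}(B_{3R})$, then (i) yields

$$
\nu(\varphi_1)\le2\nu(\psi)+\nu(\psi\varphi_1\psi^{-1})\le CR.\qquad\blacksquare
$$

The next lemma bounds $\nu$ by the area of the support alone, whatever the topology of the support.

**Lemma 2.3.** *If an isotopy is supported in a compact set $X\subset D$, then $\nu(\varphi_1)\le C|X|^{1/2}$.*

*Proof.* Take a square grid of small mesh $h$, and let $Y$ be the union of the closed cells that meet $X$. Then $X\subset\operatorname{int}Y$, and $|Y|\to|X|$ as $h\to0$. We may assume that these cells and their neighbors lie in $D$. It suffices to prove $\nu(\varphi_1)\le C|Y|^{1/2}$. For a cell $Q\subset Y$, let $p_Q$ be its center and $sQ$ the concentric square scaled by $s$.

*Step 1: Fixing the centers.* Let $V_t$ be the velocity of $\varphi_t$, and let $\psi_t$ be the flow of

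$$
\sum_Q\eta(x-\varphi_t(p_Q))\,V_t(x),
$$

where the support of $\eta$ is so small that the summands have disjoint supports. This isotopy is supported in $X$ and agrees with $\varphi_t$ near each $p_Q$. Its length tends to zero with $\|\eta\|_{H^1}$. Replacing $\varphi_t$ by $\psi_t^{-1}\varphi_t$, we may assume that $\varphi_t$ is compactly supported in

$$
U=\operatorname{int}Y\setminus\bigcup_Q sQ
$$

for some $s\in(0,1)$.

*Step 2: Compressing $U$ toward the grid lines.* Identify a cell with $[-1,1]^2$. For $s\le\rho<1$, set

$$
g=\tfrac12\rho(1-\rho),\qquad b_\rho(\xi)=\theta\Big(1+\frac{|\xi|-\rho}{g}\Big),\qquad W_\rho(x)=\frac{b_\rho(x_1)\,b_\rho(x_2)}{\rho}\,x .
$$

This radial field is supported inside the cell and equals $x/\rho$ on $\rho Q$. Moreover,

$$
\|\nabla W_\rho\|^2\le C(1+\rho/g)\le C/(1-\rho).
$$

Use it in all cells of $Y$ simultaneously, with $\rho$ as time, and let $\chi_\rho$ be the flow starting from $\chi_s=\mathrm{id}$. After rescaling and summing over the cells, we obtain

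$$
\nu(\chi_\rho)\le C|Y|^{1/2}\int_s^1(1-r)^{-1/2}\,dr\le C|Y|^{1/2}.
$$

Let $\pi$ be the continuous map that projects each punctured cell from its center onto its boundary. The map $\chi_\rho$ preserves the rays from $p_Q$ and takes $sQ$ onto $\rho Q$. Hence $|\chi_\rho-\pi|\le(1-\rho)h$ on $U$.

*Step 3: Fragmentation.* For a grid vertex $z$, let $T_z$ be the cross formed by the four edges at $z$, and let $T_z^\circ$ be this cross without its four tips. The open sets $U\cap\pi^{-1}(T_z^\circ)$ cover $U$. By the fragmentation lemma [1, Lemma 2.1.8], we can write $\varphi_1=f_1\cdots f_m$, where each $f_j$ ends an isotopy compactly supported in one of these sets.

Conjugation by $\chi_\rho$ moves the support of that isotopy to within distance $(1-\rho)h$ of a fixed cross. By Lemma 2.2(ii), $\nu(\chi_\rho f_j\chi_\rho^{-1})\to0$ as $\rho\to1$. The number $m$ does not depend on $\rho$, so the claim follows from

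$$
\nu(\varphi_1)\le2\nu(\chi_\rho)+\sum_{j=1}^m\nu(\chi_\rho f_j\chi_\rho^{-1}).\qquad\blacksquare
$$

To pass from homotopies to isotopies, we use a classical fact [10, Proposition 1.10 and Lemma 2.9]. Consider two systems of disjoint, essential, mutually non-homotopic simple closed curves in a compact orientable surface. If they are homotopic curve by curve, then an isotopy supported in the interior of the surface carries one system to the other.

**Theorem 2.1.** *Under Assumption 1, any $u,v\in M_N$ are joined by a smooth path, and*

$$
d(u,v)\le C\,A(u,v)^{1/2},\qquad d_\times(u,v)\le C\,A(u,v)^{1/2}.
$$

*Proof.* Choose homotopies from $u_i$ to $v_i$ with total area less than $A(u,v)+\varepsilon$. Projecting onto the convex hull of the curves does not increase area, so we may assume that the union $X$ of their images lies in $D$. Let $S$ be a perforated neighborhood of $X$ with $|S|\le A(u,v)+2\varepsilon$.

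The curves $u_i$ and $v_i$ are homotopic in $S$, so they enclose the same holes. Different indices give disjoint sets of holes. The curves that enclose a hole are therefore essential and mutually non-homotopic, and an isotopy of $S$ matches them with their counterparts.

Remove the discs bounded by the matched curves from $S$. The remaining surface is connected, and the unmatched curves of each system bound disjoint discs in its interior. By the disc theorem [16, Chapter 8, Section 3], an isotopy of this surface matches them as well.

Thus an isotopy supported in $S$ takes $u$ to $v$. Lemmas 2.1 and 2.3 give $d(u,v)\le C|S|^{1/2}$, and we let $\varepsilon\to0$. The bound for $d_\times$ follows from the case $N=1$. ∎

### 2.3 Lower Bound on the Distance

A short isotopy can stretch a curve enormously, so we cannot estimate the area that it sweeps directly. Instead, we show that most points hardly move, and we use these points to construct another homotopy.

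**Lemma 2.4.** *Let $(\varphi_t)$ have length $\delta$, and let $p\ge2$ and $s>0$. Outside a set of area at most $C\delta^2+(C\sqrt p\,\delta/s)^p$, we have*

$$
\det D\varphi_t(x)>\tfrac12\quad\text{and}\quad|\varphi_t(x)-x|<s\qquad\text{for all }t.
$$

*Proof.* Let $\tau(x)$ be the first time at which the determinant equals $1/2$, with $\tau(x)=1$ if there is no such time. A change of variables and Minkowski's inequality give, for $f_t\ge0$,

$$
\Big\|\int_0^{\tau(\cdot)}f_t\circ\varphi_t\,dt\Big\|_{L^p}\le2\int_0^1\|f_t\|_{L^p}\,dt. \tag{4}
$$

If the determinant reaches $1/2$, then $\int_0^\tau|\operatorname{div}V_t|\circ\varphi_t\,dt\ge\log2$. By (4) with exponent $2$, this happens on a set of area at most $C\delta^2$.

At all other points, the displacement is at most $\int_0^\tau|V_t|\circ\varphi_t\,dt$. Apply (4), Chebyshev's inequality, and Trudinger's inequality $\|V\|_{L^p}\le C\sqrt p\,\|\nabla V\|$ on $H^1_0((0,1)^2)$. ∎

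Divide $[0,1]^2$ into closed cells $Q$ of side $h$, where $1/h\in\mathbb N$. Let $\Sigma$ be the union of their boundaries.

**Lemma 2.5.** *Let $\gamma,\beta$ be loops in $[0,1]^2$, put $L=L(\gamma)+L(\beta)$, and let $(\varphi_t)$ be an isotopy. Suppose that each cell $Q$ contains a measurable set $E_Q$ with $|E_Q|\ge h^2/8$ such that the following hold.*

(a) *For $x\in E_Q$, we have $\det D\varphi_1(x)\ge1/2$, and $\varphi_t(x)$ stays in $Q$ at distance at least $h/8$ from $\partial Q$.*

(b) *For every choice of points $x_Q\in E_Q$, there is a continuous homotopy $H_t$ from $\gamma$ to $\beta$ such that each loop $H_t$ avoids all the points $\varphi_t(x_Q)$.*

*Then there are loops $\gamma_h,\beta_h$ in $\Sigma$ that are homotopic in $\Sigma$, have length at most $CL$, and lie within uniform distance $2h$ of $\gamma,\beta$, respectively. Moreover, $A(\gamma,\beta)\le ChL$.*

*Proof.* Define

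$$
I_Q(\gamma,x)=\int_{\gamma^{-1}(Q)}\frac{|\dot\gamma(r)|}{|\gamma(r)-x|}\,dr .
$$

By Fubini's theorem, $\int_QI_Q(\gamma,x)\,dx$ is at most $Ch$ times the length of $\gamma$ in $Q$. Averaging over $E_Q$, with the determinant bound for the second term below, gives points $x_Q\in E_Q$ such that

$$
\sum_Q\big(I_Q(\gamma,x_Q)+I_Q(\beta,\varphi_1(x_Q))\big)\le CL/h. \tag{5}
$$

Let $\pi_t$ project each cell from $\varphi_t(x_Q)$ onto its boundary. By (a), $|D\pi_t(y)|\le Ch/|y-\varphi_t(x_Q)|$ on $Q$. So (5) bounds the lengths of $\gamma_h=\pi_0\circ\gamma$ and $\beta_h=\pi_1\circ\beta$ by $CL$.

Take $H_t$ from (b) and retract it onto $[0,1]^2$ by the nearest-point map. Then $\pi_t\circ H_t$ is a homotopy from $\gamma_h$ to $\beta_h$ in $\Sigma$. Homotopic Lipschitz loops in a finite graph are Lipschitz homotopic there, so $A(\gamma_h,\beta_h)=0$. The last assertion follows from (2). ∎

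**Theorem 2.2.** *Under Assumption 1, all $u,v\in M_N$ satisfy*

$$
A(u,v)\le C\,(\operatorname{peri}(u)+\operatorname{peri}(v))\,\omega(d(u,v)).
$$

*The same holds with $d_\times$ in place of $d$.*

*Proof.* Let an isotopy of length $\delta>0$ take $u$ to $v$, and let $K$ be a large constant. If $K\omega(\delta)>1$, the estimate with $\delta$ in place of $d$ follows from (3) and $|D_i(u)|\le|D_i(u)|^{1/2}\le\operatorname{peri}(u_i)$.

Otherwise, choose $h\in[K\omega(\delta),2K\omega(\delta)]$ with $1/h\in\mathbb N$. Apply Lemma 2.4 with

$$
s=h/8,\qquad p=2\log(4/h).
$$

Since $h\ge\delta$, we have $p\le C\log(e+1/\delta)$. For large $K$, the two terms in that lemma are therefore at most $h^2/16$ and $e^{-p}=h^2/16$, respectively.

Let $E_Q$ be the concentric square $\frac12Q$ with the exceptional set and the curves $u_i$ removed. Then $|E_Q|\ge h^2/8$, condition (a) holds, and $H_t=\varphi_t\circ u_i$ verifies (b). Lemma 2.5 gives

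$$
A(u_i,v_i)\le Ch\,(\operatorname{peri}(u_i)+\operatorname{peri}(v_i)).
$$

Sum over $i$ and let $\delta\to d(u,v)$, using Lemma 2.1. Since $\omega$ is increasing, the claim for $d_\times$ follows from the case $N=1$. ∎

### 2.4 Limits of Asymptotically Feasible Sequences

We first identify the loops at homotopy area zero from each other. The next lemma is a free-loop version of known characterizations of tree-like paths [15, 17]. We use the theorem of Hambly and Lyons in the form given in [4, Theorem 1.1]: a rectifiable path is tree-like if and only if all its iterated integrals vanish.

**Lemma 2.6.** *For loops $\gamma,\beta$ in $[0,1]^2$, the following are equivalent:*

(i) *$A(\gamma,\beta)=0$.*

(ii) *$\gamma\sim\beta$.*

(iii) *The loops are homotopic in $\mathbb R^2\setminus Z$ for every finite set $Z$ disjoint from both.*

*Proof.* A tree-like path contracts within its own image. So under either (i) or (ii), there are homotopies from $\gamma$ to $\beta$ whose images have arbitrarily small area. Surround the points of $Z$ by disjoint discs that miss both loops. A homotopy with sufficiently small image omits an interior point of each disc. A homeomorphism supported in the discs moves these points to $Z$, which proves (iii).

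Assume (iii). Lemma 2.5 applies for every $h$, with $\varphi_t=\mathrm{id}$ and with $E_Q$ equal to $\frac12Q$ minus the loops. Letting $h\to0$ gives (i).

To prove (ii), we find paths $\sigma_h$ in $\Sigma$, of length bounded independently of $h$, such that $\gamma_h\sigma_h\beta_h^{-1}\sigma_h^{-1}$ lifts to a closed path in the universal covering tree of $\Sigma$. If the loops are contractible in $\Sigma$, a shortest path between their base points will do.

Otherwise, they have lifts from $x$ to $gx$ and from $y$ to $gy$ for the same deck transformation $g$. The distances of $x$ and $y$ from the axis of $g$ are at most $CL$, and so is the translation length of $g$. After replacing $y$ by a suitable $g^ky$, the segment from $x$ to $y$ has length at most $CL$. Its projection is $\sigma_h$.

Parametrized with constant speed, a subsequence of $\sigma_h$ converges uniformly to a rectifiable path $\sigma$. Iterated integrals are continuous under uniform convergence with bounded lengths. Hence those of $\gamma\sigma\beta^{-1}\sigma^{-1}$ vanish, and (ii) follows. ∎

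Following the terminology of [7], we call an $N$-tuple of loops *weakly simple* if it is a uniform limit of parametrized elements of $M_N$. For such a tuple, set

$$
\operatorname{vol}(\gamma_i)=|\{\operatorname{wind}_{\gamma_i}=1\}|,\qquad \ell(\gamma_i)=\inf\{L(\beta):\beta\text{ a loop in }\overline D,\ \beta\sim\gamma_i\}.
$$

By (3), the volume is continuous with respect to $A$.

The next lemma constructs recovery sequences. It uses a theorem of Freedman, Hass and Scott [12, Sections 2–3]. On a closed orientable Riemannian surface, shortest loops in the classes of disjoint, non-contractible, mutually non-homotopic simple closed curves are themselves simple and disjoint.

**Lemma 2.7.** *Let $\gamma$ be weakly simple with $\operatorname{vol}(\gamma_i)>0$ for all $i$, and let $\beta_i\sim\gamma_i$ be loops in $\overline D$. For each $\varepsilon>0$, there is $u\in M_N$ with $A(u,\gamma)<\varepsilon$ and $\operatorname{peri}(u_i)\le L(\beta_i)$ for all $i$.*

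*Proof.* Let $\sigma_i$ be the paths from Definition 2.2. Project them onto $\overline D$, and then shrink all paths slightly toward a point of $D$. By (2), it suffices to treat the shrunken paths. We may thus assume that the union $X$ of the images of all $\gamma_i,\beta_i,\sigma_i$ lies in $D$. It has area zero, and $\gamma_i$ is homotopic to $\beta_i$ in $X$.

For small $h$, take a perforated neighborhood $S$ of $X$ with $|S|\le h^2/8<\min_i\operatorname{vol}(\gamma_i)$. Then each $\gamma_i$ winds around a hole. If $w\in M_N$ is uniformly close enough to $\gamma$, then $w_i$ is homotopic to $\gamma_i$ in $S$. The curves $w_i$ are therefore essential and mutually non-homotopic.

Give $S$ a Riemannian metric that dominates the Euclidean metric, equals it near $X$, and is a product near $\partial S$. Let $u_i$ be a shortest loop in $S$ homotopic to $w_i$. The double of $S$ folds onto $S$ without increasing lengths, so $u_i$ is also shortest in the double. By [12], the $u_i$ are disjoint simple closed geodesics. They wind once around disjoint nonempty sets of holes, so they bound disjoint discs and $u\in M_N$.

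Comparison with $\beta_i$ gives $\operatorname{peri}(u_i)\le L(\beta_i)$. Finally, apply Lemma 2.5 with $\varphi_t=\mathrm{id}$ and $E_Q=\frac12Q\setminus S$. It yields

$$
A(u_i,\gamma_i)\le Ch\,(L(\beta_i)+L(\gamma_i)),
$$

which is small when $h$ is small. ∎

A sequence $(u^k)$ in $M_N$ is *asymptotically feasible* if, for all $i$,

$$
\liminf_k|D_i(u^k)|\ge\mathcal V_i,\qquad\limsup_k\operatorname{peri}(u_i^k)\le\mathcal P_i .
$$

Let $\mathcal K$ be the set of limits of such sequences in the metric completion of $(M_N,d)$. Let $\mathcal W$ be the set of weakly simple tuples with $\operatorname{vol}(\gamma_i)\ge\mathcal V_i$ and $L(\gamma_i)\le\mathcal P_i$ for all $i$. By Lemma 2.6, $A$ is a metric on $\mathcal W/{\sim}$.

**Theorem 2.3.** *Under Assumption 1, the following statements hold.*

(i) *Every asymptotically feasible sequence has a subsequence that converges in the completion, and $\mathcal K$ is compact.*

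(ii) *There is a homeomorphism $\Phi:\mathcal W/{\sim}\to\mathcal K$ with*

$$
c\,d(\Phi[\gamma],\Phi[\beta])^2\le A(\gamma,\beta)\le C\Big(\sum_i\mathcal P_i\Big)\,\omega\big(d(\Phi[\gamma],\Phi[\beta])\big).
$$

*An asymptotically feasible sequence converges to $\Phi[\gamma]$ if and only if $A(u^k,\gamma)\to0$.*

(iii) *The relaxed perimeter is $\ell$. That is, $\ell(\gamma_i)$ is the least value of $\liminf_k\operatorname{peri}(u_i^k)$ among asymptotically feasible sequences converging to $\Phi[\gamma]$.*

*The same statements hold for $d_\times$.*

*Proof.* For $\gamma\in\mathcal W$, Lemma 2.7 with $\beta=\gamma$ gives an asymptotically feasible sequence with $A(u^k,\gamma)\to0$. By Theorem 2.1, it is Cauchy, and its limit depends only on $[\gamma]$. Call this limit $\Phi[\gamma]$. Theorems 2.1 and 2.2 give the estimate and the convergence criterion in (ii). In particular, $\Phi$ is a homeomorphism onto its image.

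Now take any asymptotically feasible sequence, parametrized with constant speed. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a weakly simple tuple $\gamma$ in which $\gamma_i$ is $\mathcal P_i$-Lipschitz. By (2), $A(u^k,\gamma)\to0$ along this subsequence, and (3) gives $\gamma\in\mathcal W$. So the subsequence converges to $\Phi[\gamma]$, and $\Phi$ is onto $\mathcal K$.

This also shows that every class has a representative in $\mathcal W$ with $\mathcal P_i$-Lipschitz components. These representatives form a compact set in the uniform norm, on which $A$ is continuous by (2). Hence $\mathcal K$ is compact.

For (iii), every subsequential uniform limit of a sequence converging to $\Phi[\gamma]$ is equivalent to $\gamma$. Lower semicontinuity of length gives $\liminf_k\operatorname{peri}(u_i^k)\ge\ell(\gamma_i)$. Lemma 2.7, applied with $L(\beta_i)\to\ell(\gamma_i)$, gives a sequence attaining equality.

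The proof uses only the two estimates for $d$, which hold for $d_\times$ as well. ∎

## 3 Application and Examples

In [14], $D=(0,1)^2$ and $a_u$ is the elasticity form with Lamé parameters $\hat\lambda=0$ and $10\le\hat\mu\le33$, where $\hat\mu$ depends on the shape. Korn's inequality gives Assumption 1. The theory there is phrased with a product metric, while the computation solves one deformation equation for all shapes, which corresponds to $G$. By (1), the two distances have the same Cauchy sequences among multi-shapes of bounded perimeter, even when the shapes collide.

**Limit points of the method.** The constraint violation in [14, Algorithm 1] is bounded by the infeasibility measure $H_k$. If the penalty parameter stays bounded, the update rule forces $H_k\to0$. Any such run with iterates in $M_N$ is therefore asymptotically feasible. By Theorem 2.3, it has limit points in the completion, and all of them lie in $\mathcal K$. This requires no assumption on the objective.

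**The standing assumptions.** The convergence analysis in [14] assumes a non-degenerate distance and a positive injectivity radius $i_*$ (Assumption 1 there). It also assumes that every constraint function $f$ satisfies

$$
\|P\nabla f(v)-\nabla f(u)\|_G\le L_f\,d(u,v)\quad\text{whenever }d(u,v)<i_*, \tag{6}
$$

where $P$ is parallel transport (Assumption 2(i) there). The authors leave open whether their shape space satisfies the geometric assumptions.

**Theorem 3.1.** *Under Assumption 1, the manifold $M_N$ is connected, and $d$ is non-degenerate and bounded. The perimeter of each component is unbounded on every ball, and it does not satisfy (6) for any $i_*>0$. Hence Assumptions 1 and 2 of [14] cannot both hold for problem (P). The same is true for the product metric.*

*Proof.* The first sentence follows from Theorems 2.1 and 2.2 together with (3). An isotopy supported in a ball of radius $r$ about a point of $u_i$ can make this curve arbitrarily long. By Lemma 2.2(i), the resulting shape is within distance $Cr$ of $u$.

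Parallel transport is isometric. So (6) would bound the gradient of the perimeter on the ball of radius $i_*$ about $u$. Integration along paths of length less than $i_*$ would then bound the perimeter on that ball, a contradiction. For the product metric, apply the case $N=1$ to each factor. ∎

**Fingers and bridges.** Attach to a fixed shape a finger of width $\varepsilon$ along a fixed simple arc. As $\varepsilon\to0$, the boundary converges to a loop that runs out and back along the arc. This loop is tree-like equivalent to the original curve. The shapes therefore converge to the original shape in $d$, although their perimeters do not converge to its perimeter.

Bridges behave differently. Take three points $z_1,z_2,z_3$ in this order on a line, and small discs about $z_1$ and $z_3$. Join the discs by a strip of width $\varepsilon$ that passes either below or above $z_2$. The two families have the same $L^1$ limit. For suitable free generators of $\pi_1(\mathbb R^2\setminus\{z_1,z_2,z_3\})$, their limit loops represent

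$$
x_1x_3\qquad\text{and}\qquad x_1x_2x_3x_2^{-1}.
$$

These words are cyclically reduced and have different lengths, so they are not conjugate. By Lemma 2.6 and Theorem 2.3, the families have different limits for $d$.

Now add to each shape a finger along the other route, stopping just short of the opposite disc. This changes neither limit, but the two families of curves now also have the same Hausdorff limit.

**Sharpness of the estimates.** In both examples below, the perimeters stay bounded and the volumes stay bounded away from zero.

For the first inequality in (1), fix $u$. Form $v$ by attaching to $D_1(u)$ a disc of radius $r$, at distance at least a fixed $R>0$ from $D_1(u)$, through a neck of area at most $r^2$. Then $A(u,v)\le Cr^2$. Any isotopy from $v$ to $u$ moves every point of the small disc by at least $R$. Lemma 2.4 with $p=2$ gives

$$
\pi r^2\le C(1+R^{-2})\,d(u,v)^2 .
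$$

So $d(u,v)^2$ and $A(u,v)$ are both of order $r^2$.

For the second inequality, start from a shape whose boundary contains a horizontal segment, and place the origin at its midpoint. Let $u$ be obtained by replacing the segment with the graph of

$$
r\,\theta(|x|/r)\sin(x/r^2).
$$

The added length is bounded as $r\to0$. Choose a logarithmic cut-off $\eta$, supported in a fixed ball, with

$$
\eta=1\text{ on }B_{5r},\qquad|\nabla\eta|\le C/r,\qquad\|\nabla\eta\|^2\le C/\log(1/r).
$$

Let $v$ be the image of $u$ under the flow of $\eta e_1$ for time $\pi r^2$. This flow is uniformly Lipschitz, and

$$
d(u,v)\le Cr^2/\sqrt{\log(1/r)} .
$$

On $|x|\le r/2$, the flow reverses the sign of the graph. By (3), $A(u,v)\ge cr^2\ge c\,\omega(d(u,v))$, with constants depending on the fixed shape. The logarithm in (1) therefore cannot be improved.

## 4 Conclusion

For bounded perimeter, the Steklov–Poincaré distance is governed by homotopy area. Asymptotically feasible multi-shapes always have limit points. These are weakly simple rectifiable loops modulo tree-like equivalence, and the perimeter constraint passes to the shortest representative of each class. The perimeter is not locally bounded in this distance, so the existing convergence theory does not cover problem (P) with this metric.

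We have not determined the injectivity radius itself; Theorem 3.1 shows that the assumptions of [14] fail whatever its value. We also have not described the completion without a perimeter bound. Finally, our results concern the geometry of limit points and do not show that they are stationary. Such a statement would require relaxing the PDE-constrained objective to $\mathcal K$.
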